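\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\operatorname{\mathsf E}}
\newcommand{\PP}{\operatorname{\mathsf P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\vp}{\varepsilon}
\newcommand{\ii}[1]{\mathrm{I}\{#1\}}
\newcommand{\cl}[1]{\mathsf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\av}{av}

\begin{document}

\title[Normal probabilities of cones]{Bounds on normal probabilities of cones\\ and the derandomization of BPP}
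\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Mills ratio, normal probabilities, solid angles, volume computation, derandomization, extended formulations}

\subjclass[2020]{Primary 60E15, 68Q17; secondary 52B55, 68Q87, 90C22}

\begin{abstract}
In one dimension, an elementary function gives the normal tail up to a constant factor. We show that a far cruder bound in $d$ dimensions is equivalent to general derandomization. Fix $\delta\in(0,1)$. For cones given as linear images of the positive semidefinite cone, with a certificate of pointedness, the standard normal probability can be computed up to a factor $\exp(d^{1-\delta})$ in deterministic polynomial time if and only if promise-BPP equals promise-P. With quasi-polynomial deterministic time on both sides, the same holds for polyhedral cones given by generators and for volumes of polytopes given as projections. Orthant probabilities are not covered. The main tool is a semidefinite description, of polynomial size, of the cube with the corners rejected by a Boolean circuit cut off.
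\end{abstract}

\maketitle

\tableofcontents

\section{Introduction, summary, and discussion}\label{intro}

The normal tail function of a convex cone $K\subseteq\R^d$ is
\begin{equation}
\Psi_K(x):=\PP(G\in x+K).
\end{equation}
Here and below, $G$ is a standard normal random vector of the appropriate dimension. For $K=[0,\infty)$ this is the usual tail function $\Psi$. With $\varphi$ denoting the standard normal density, Pinelis \cite{pinelis} proved that
\begin{equation}
0.686<\bigg|\frac{\varphi(z)}{(z+\sqrt{2/\pi}\,)\,\Psi(z)}\bigg|\le1\quad\text{if }\Re z\ge0.
\end{equation}
We ask how accurate such a bound can be in high dimensions, uniformly over cones, if any fast deterministic procedure is accepted as a formula. The difficulty is already present at $x=0$, so we consider the solid angle $\gamma(K):=\Psi_K(0)$.

A \emph{semidefinite cone} will mean a set
\begin{equation}\label{eq:K}
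K=\{(\tr A_1U,\dots,\tr A_dU)\colon U\succeq0\},
\end{equation}
given by linearly independent rational symmetric $m\times m$ matrices $A_i$ and a rational vector $y$ with $\sum_iy_iA_i\succ0$. If the $A_i$ are diagonal, then $K$ is the cone generated by $m$ listed vectors $v_j$ that span $\R^d$ and satisfy $y\cdot v_j>0$. We then say that $K$ is \emph{given by generators}.

Let $\cl{prBPP}$ be the class of promise problems solvable in randomized polynomial time with error probability at most $1/3$. Let $\cl{prP}$ and $\cl{prQP}$ be the classes of those solvable deterministically in polynomial and in quasi-polynomial time. For inputs of bit length $L$, the latter means time $\exp((\log L)^{O(1)})$. A \emph{polynomial} (\emph{quasi-polynomial}) \emph{scheme} for a positive quantity is a deterministic algorithm that computes it with relative error at most $\vp$ in time polynomial (quasi-polynomial) in $L+1/\vp$.

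\begin{theorem}\label{th:sdp}
Fix $\delta\in(0,1)$, and let $K$ range over the semidefinite cones. The following statements are equivalent.
\begin{enumerate}[(I)]
\item $\cl{prBPP}=\cl{prP}$.
\item A deterministic polynomial-time algorithm computes a number $B(K)$ such that
\begin{equation}\label{eq:crude}
\exp(-d^{1-\delta})\le B(K)/\gamma(K)\le\exp(d^{1-\delta}).
\end{equation}
\item A deterministic algorithm computes $\gamma(K)$ with absolute error at most $\vp$ in time polynomial in $L+1/\vp$.
\item There is a polynomial scheme for $\gamma(K)$.
\end{enumerate}
\end{theorem}

The exponent $1$ in \eqref{eq:crude} is the threshold, since a factor $\exp(O(d\log d))$ is attained unconditionally by ellipsoidal rounding \cite[Section~4.6]{GLS}. For polyhedral objects we obtain the equivalence in quasi-polynomial time.

\begin{theorem}\label{th:lp}
Fix $\delta\in(0,1)$. Each of the following statements is equivalent to $\cl{prBPP}\subseteq\cl{prQP}$. All data are rational, and all polytopes are bounded and have nonempty interior.
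\begin{enumerate}[(I)]
\item Any one of statements (II)--(IV) of Theorem~\ref{th:sdp}, restricted to cones given by generators, with ``quasi-polynomial'' in place of ``polynomial''.
\item The volume of a polytope $\{u\in\R^d\colon Au+A'\alpha\le c\text{ for some }\alpha\}$ can be computed up to a factor $\exp(d^{1-\delta})$ in deterministic quasi-polynomial time.
\item There is a quasi-polynomial scheme for the Gaussian width $\E\max_{x\in P}x\cdot G$ of a polytope $P=\{x\colon Ax\le c\}$.
\item There is a quasi-polynomial scheme for $\E\bar\chi^2_\Sigma$, where $\Sigma$ is positive definite and
\[
\bar\chi^2_\Sigma:=\max_{\alpha\ge0}\big(2\alpha\cdot\Sigma^{1/2}G-\alpha\cdot\Sigma\alpha\big).
\]
\end{enumerate}
\end{theorem}

Here $\bar\chi^2_\Sigma$ is the statistic of Kud\^o's one-sided test \cite{kudo}. Its mean is the statistical dimension of the simplicial cone with Gram matrix $\Sigma$.

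To state the main step, consider a \emph{circuit} $C$ with $n\ge2$ inputs and $s$ nodes. On an input $\sigma\in\{-1,1\}^n$, its nodes take the values
\[
z_t=(1+\sigma_t)/2\quad(t\le n),\qquad z_t=1-z_{t'}z_{t''}\quad(n<t\le s),
\]
where $t',t''<t$ are specified by $C$. The input is \emph{accepted} if $z_s=1$ and \emph{rejected} otherwise. Let $\rho(C)$ be the fraction of rejected inputs, and let
\begin{equation}
Q_C:=\{\xi\in[-1,1]^n\colon\sigma\cdot\xi\le n-1\text{ for all rejected }\sigma\}.
\end{equation}
Thus each rejected corner of the cube is cut off at the midpoints of its edges. Write $h_Q(u):=\max_{\xi\in Q}u\cdot\xi$, and let $\pr$ denote the projection onto the first $n$ coordinates. Both theorems will be deduced from

\begin{lemma}\label{lem}
Let $C$ be such a circuit, and let $\theta\in[0,1]$ be rational.
\begin{enumerate}[(i)]
\item For $u\in\R^n$ with nonzero coordinates,
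\begin{equation}\label{eq:h}
h_{Q_C}(u)=\|u\|_1-\ii{C\text{ rejects }\sign u}\,\min_i|u_i|,
\end{equation}
where $\ii\cdot$ is the indicator.
\item In deterministic time polynomial in $s$ and the bit length of $\theta$, one can construct a rational linear matrix inequality whose solution set $P$ lies in $\R^n\times[0,1]^N$ for some $N$ and satisfies
\begin{equation}\label{eq:sandwich}
Q_C\subseteq\pr P\subseteq(1+\theta)Q_C.
\end{equation}
If $\theta>0$, one also obtains a rational point at which the inequality is strict.
\item The same can be done with a system of ordinary linear inequalities, in time polynomial in $s^{\log s/\log\log s}$ and the bit length of $\theta$.
\end{enumerate}
\end{lemma}

Section~\ref{proofs} contains the proofs.

The idea is as follows. By \eqref{eq:h}, Gaussian averages of $h_{Q_C}$ depend on $\rho(C)$ with an inverse polynomial slope. The task is to describe $Q_C$ with few constraints. The usual linear relaxation of a circuit does not do this: an error may double at every gate, so the corners may be cut to an exponentially small depth only. We add variables for short fingerprints of each initial segment $(z_1,\dots,z_t)$. The weight of the event that the fingerprint is wrong then grows only by a factor $1+O(1/s)$ per gate. Fingerprints taken along expander walks are few in number, and one matrix inequality is enough to prove that they work.

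\begin{remark}
The theorems do not cover $\gamma(K)$ for cones given by their facets. In particular, they do not cover orthant probabilities, the subject of the classical multivariate Mills ratio \cite{savage}. Nor do they cover volumes of polytopes given only by their facets or only by their vertices. We also do not know whether Theorem~\ref{th:lp} holds with polynomial time.
\end{remark}

Volumes can be approximated in randomized polynomial time \cite{DFK}. Deterministic algorithms are known under structural conditions or for coarser accuracy; see \cite{barvinok,BR,HKM,meka}. The classical lower bounds concern bodies given by an oracle \cite{BF} or exact computation \cite{DF}, and neither kind applies to the approximation of explicitly given sets. The polar of $Q_C$, a cross-polytope with peaks, was used in \cite{GR} for a lower bound in learning. If a body may be given by a membership circuit, then that example already encodes $\rho(C)$. Parts (ii) and (iii) of Lemma~\ref{lem} replace the circuit by linear data.

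Linear descriptions that cut off the rejected corners are given in \cite{hrubes} for circuits, with very shallow cuts, and in \cite{FHW} for formulas, with deep cuts. The use of low-degree encodings to stop the growth of errors comes from interactive and no-signaling proofs \cite{FL,KRR}. It was applied to linear programming, with a quasi-polynomial overhead, in \cite{KRRegev}. Part (iii) of Lemma~\ref{lem} is close in substance to these works. Our relaxations are of the Sherali--Adams and Lasserre types \cite{SA,lasserre}, and error reduction by expander walks is due to \cite{AKS}. To our knowledge, part (ii) of the lemma and the two theorems are new.

Together with \cite{IKW,IW}, the theorems yield

\begin{corollary}\label{cor}
Each statement listed in Theorems~\ref{th:sdp} and~\ref{th:lp} implies that $\cl{NEXP}\not\subseteq\cl{P/poly}$. All these statements hold if some language decidable in time $2^{O(n)}$ requires circuits of size $2^{\Omega(n)}$ for all large $n$.
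\end{corollary}

So a bound as in \eqref{eq:crude} exists under a standard hypothesis, but an unconditional proof of any such bound would establish a long-sought circuit lower bound.

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Lemma~\ref{lem}]\

\textbf{(i)} Let $\sigma:=\sign u$. For $\xi\in[-1,1]^n$,
\[
u\cdot\xi=\|u\|_1-\sum_i|u_i|(1-\sigma_i\xi_i)\le\|u\|_1-(n-\sigma\cdot\xi)\min_i|u_i|.
\]
This gives ``$\le$'' in \eqref{eq:h}. The set $Q_C$ contains every accepted vertex of the cube and the midpoint of every edge. Equality is attained at $\sigma$ if $\sigma$ is accepted. Otherwise it is attained at the midpoint obtained from $\sigma$ by setting to zero a coordinate with the least $|u_i|$. This also shows that $Q_C$ is the convex hull of the accepted vertices and the edge midpoints.

\medskip
\textbf{(ii), (iii)} These parts are proved together.

\smallskip
\emph{Step 1: parameters.} After adding pairs of negations at the output, we may assume that $s\ge2^{16}$ and $s>n$. Put
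\[
\nu:=\lceil\log_2s\rceil,\qquad b:=\lceil\sqrt\nu\,\rceil,\qquad\eta:=\frac1{8s},\qquad\vp:=\frac\theta{s^3}.
\]
Let $k$ be the least even integer with $b^k\ge s$, and let $T$ be the least integer with $(4/\nu)^T\le\eta^2$. Let $\F$ be a field of prime order $q\in[\nu^3,2\nu^3]$, and put $\Gamma:=\F^k$. Then $k$ and $T$ are $O(\nu/\log\nu)$, so that $q^k$, $q^T$, and $q^b$ are $s^{O(1)}$. Also,
\[
k\le\nu,\qquad T\le\nu+3,\qquad kb/q\le1/\nu.
\]

Let $\Pi$ be the $\Gamma\times\Gamma$ matrix with all entries $1/|\Gamma|$. We choose a stochastic matrix $M$ on $\Gamma$. For part (iii), take $M:=\Pi$. For part (ii), note that $|\Gamma|$ is a perfect square. Hence $\Gamma$ carries the explicit $8$-regular Margulis--Gabber--Galil graph, whose normalized adjacency matrix is within $5\sqrt2/8<1$ of $\Pi$ in operator norm \cite[Section~8]{HLW}. Take for $M$ a power of that matrix, with exponent $O(\log\nu)$, such that
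\begin{equation}\label{eq:gap}
\|M-\Pi\|^2\le1/\nu.
\end{equation}
Each row of this $M$ has $\nu^{O(1)}$ nonzero entries.

A \emph{walk} is a sequence of at most $T$ points of $\Gamma$ whose transitions have positive probability under $M$. The number of walks is $s^{O(1)}$ in case (ii) and $s^{O(\log s/\log\log s)}$ in case (iii). We write $\av_r$ for the uniform average over $r\in\Gamma$. We write $\av_w$ for the average over walks $w$ of exactly $T$ points, with uniform starting point and transition matrix $M$.

\smallskip
\emph{Step 2: variables and tests.} Label the nodes by distinct points $\omega_1,\dots,\omega_s$ of the grid $\{0,\dots,b-1\}^k\subseteq\Gamma$. Let $\Lambda_t$ be the polynomial over $\F$, of degree less than $b$ in each variable, that equals $1$ at $\omega_t$ and $0$ on the rest of the grid. A \emph{line} will mean an axis-parallel line in $\Gamma$. Introduce the following variables:
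\begin{itemize}
\item $Z_t\in\{0,1\}$, for $1\le t\le s$;
\item $X_{t,r}\in\F$, for $0\le t\le s$ and $r\in\Gamma$;
\item $Y_{t,\ell}$, for $1\le t\le s$ and each line $\ell$, ranging over the $q^b$ polynomial functions on $\ell$ of degree less than $b$.
\end{itemize}
The \emph{tests} are the equations
\begin{gather}
Z_s=1,\qquad Z_t=1-Z_{t'}Z_{t''}\quad(t>n),\label{T1}\\
X_{0,r}=0,\qquad X_{t,r}=X_{t-1,r}+Z_t\Lambda_t(r),\label{T2}\\
X_{t,\omega_a}=Z_a\quad(1\le a\le t),\label{T3}\\
X_{t,r}=Y_{t,\ell}(r)\quad(r\in\ell).\label{T4}
\end{gather}
For an input $\sigma$ with node values $z_t$, put $p_t:=\sum_{a\le t}z_a\Lambda_a$. The \emph{true assignment} for $\sigma$ is $Z_t=z_t$, $X_{t,r}=p_t(r)$, $Y_{t,\ell}=p_t|_\ell$. It passes all tests if $\sigma$ is accepted.

A \emph{block} is either a single variable or a set $\{X_{t,r}\colon r\in w\}$, where $t$ is fixed and $w$ is a walk. Each block has $s^{O(1)}$ assignments. Consider real functions on the set of all assignments of all the variables. Let $\FF_j$ be the linear span of those functions that depend only on a union of at most $j$ blocks. A basis of $\FF_j$ is formed by the products
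\begin{equation}\label{eq:basis}
\prod_{V\in S}\ii{V=c_V},
\end{equation}
where $S$ is a subset, possibly empty, of such a union and all the values $c_V$ are nonzero.

\smallskip
\emph{Step 3: the set $P$.} Let $P$ consist of the triples $(\xi,\beta,\LL)$, where $\xi,\beta\in\R^n$ and $\LL$ is a linear functional on $\FF_6$, that satisfy the following conditions:
\begin{enumerate}[(a)]
\item $\LL f\ge0$ for every $f\ge0$ that depends only on a union of six blocks;
\item $\LL f\le\vp$ if $f$ is the indicator of the failure of a test;
\item $|\xi_i-\LL(2Z_i-1)|\le\beta_i\le1-\LL1$ for $i\le n$, and $\sum_i\beta_i\le(n-1)(1-\LL1)$;
\item in case (ii) only, $\LL(f^2)\ge0$ for all $f\in\FF_3$.
\end{enumerate}
As coordinates of $\LL$ we use its values on the basis \eqref{eq:basis}. By (a) and (c), these values and the $\beta_i$ lie in $[0,1]$. It suffices to impose (a) on the indicators of single assignments of six blocks. Condition (d) is one linear matrix inequality, indexed by the basis of $\FF_3$. So the description of $P$ can be written down in time polynomial in $s$, the number of walks, and the bit length of $\theta$.

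If $\theta>0$, let $\LL$ be $\vp/2$ times the uniform average over all assignments, and let $\xi_i=0$ and $\beta_i=1/4$. Then all the linear inequalities are strict. The matrix in (d) is positive definite, being a Gram matrix of linearly independent functions.

An accepted vertex lies in $\pr P$: take $\beta=0$, and let $\LL$ be evaluation at the true assignment. An edge midpoint $\xi$ lies in $\pr P$: take $\LL=0$ and $\beta_i=|\xi_i|$. By convexity, $Q_C\subseteq\pr P$.

Conversely, let $(\xi,\beta,\LL)\in P$. Then $\xi\in[-1,1]^n$, by (a) and (c). Fix a rejected input $\sigma$, with its $z_t$ and $p_t$, and put
\[
W_t:=\ii{Z_t\ne z_t},\qquad I_{t,r}:=\ii{X_{t,r}=p_t(r)},\qquad J_{t,w}:=\prod_{r\in w}I_{t,r}.
\]
Since $\sigma_i(2Z_i-1)=1-2W_i$, condition (c) gives
\[
\sigma\cdot\xi\le n-1+\LL1-2\sum_{i\le n}\LL W_i.
\]
Hence \eqref{eq:sandwich} will follow once we show that
\begin{equation}\label{eq:goal}
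\LL1\le2\sum_{i\le n}\LL W_i+\theta.
\end{equation}

We shall use the following rule repeatedly. Suppose that $f\le1$ and $g\ge0$, and that $f\le g$ at every assignment passing $j$ given tests. Suppose also that the variables of $f$, $g$, and these tests lie in six blocks. Then
\begin{equation}\label{eq:rule}
\LL f\le\LL g+j\vp.
\end{equation}
Indeed, $g-f$ plus the $j$ failure indicators is nonnegative, so (a) and (b) apply.

\smallskip
\emph{Step 4: one random point detects a wrong node.} Let $1\le a\le t$. Let $f$ depend on at most three blocks and satisfy $0\le f\le W_a$. We claim that
\begin{equation}\label{eq:one}
\av_r\LL(fI_{t,r})\le\frac1\nu\,\LL f+\vp_1,\qquad\vp_1:=(2k+1)\vp.
\end{equation}
Let $r^i$ be the point whose first $i$ coordinates are those of $r$ and whose other coordinates are those of $\omega_a$. Then $r^0=\omega_a$ and $r^k=r$. Since $p_t(\omega_a)=z_a$, test \eqref{T3} and rule \eqref{eq:rule} give $\LL(fI_{t,r^0})\le\vp$.

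For $1\le i\le k$, let $\ell$ be the line through $r^{i-1}$ in the $i$th direction. It contains $r^i$. Put
\[
D:=\ii{Y_{t,\ell}\ne p_t|_\ell,\ Y_{t,\ell}(r^i)=p_t(r^i)}.
\]
If the tests \eqref{T4} for $\ell$ at $r^{i-1}$ and $r^i$ are passed, then $I_{t,r^i}\le I_{t,r^{i-1}}+D$. So
\[
\LL(fI_{t,r^i})\le\LL(fI_{t,r^{i-1}})+\LL(fD)+2\vp.
\]
The line $\ell$ does not depend on the $i$th coordinate of $r$. The average of $D$ over that coordinate is a function of $Y_{t,\ell}$ alone. It is at most $b/q$, because distinct polynomials of degree less than $b$ agree at fewer than $b$ points. Thus $\av_r\LL(fD)\le(b/q)\LL f$, by (a). Summation over $i$ gives \eqref{eq:one}.

\smallskip
\emph{Step 5: a walk detects it more reliably.} For $1\le a\le t$, we claim that
\begin{equation}\label{eq:walk}
\av_w\LL(W_aJ_{t,w})\le\eta\,\LL W_a+\vp_2,\qquad\vp_2:=2\vp_1/\eta.
\end{equation}
In case (iii) the points of $w$ are independent. Applying \eqref{eq:one} to them one at a time bounds the left side by $\nu^{-T}\LL W_a+2\vp_1$, which suffices.

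In case (ii), condition (d) makes $\LL(fg)$ a positive semidefinite bilinear form on $\FF_3$. Let $\|\cdot\|$ be its seminorm. For $0\le j<T$, define
\[
\phi_0(r):=W_a,\qquad\phi_{j+1}(r):=I_{t,r}\sum_{r'}M_{rr'}\phi_j(r').
\]
Then $\phi_j(r)$ is the average of $W_aJ_{t,w}$ over the walks of $j$ points starting at $r$. In particular, $\phi_j(r)\in\FF_2$. Put
\[
H_j:=\av_r\|\phi_j(r)\|^2,\qquad\bar\phi_j:=\av_r\phi_j(r),\qquad\psi_j:=(M-\Pi)\phi_j,
\]
so that
\begin{equation}\label{eq:split}
\phi_{j+1}(r)=I_{t,r}\bar\phi_j+I_{t,r}\psi_j(r).
\end{equation}
Both terms on the right lie in $\FF_3$.

The function $\bar\phi_j^{\,2}$ is a convex combination of the functions $W_aJ_{t,w}J_{t,w'}$, and \eqref{eq:one} applies to each of them. Therefore
\[
\av_r\|I_{t,r}\bar\phi_j\|^2\le\|\bar\phi_j\|^2/\nu+\vp_1\le H_j/\nu+\vp_1.
\]
For the second term in \eqref{eq:split},
\[
\|I_{t,r}\psi_j(r)\|^2=\|\psi_j(r)\|^2-\|(1-I_{t,r})\psi_j(r)\|^2\le\|\psi_j(r)\|^2.
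\]
Moreover, $\av_r\|\psi_j(r)\|^2\le H_j/\nu$. To see this, apply \eqref{eq:gap} to each coordinate in an orthonormal basis of $\FF_3$ modulo the null vectors of the form.

It follows that $H_{j+1}\le(4/\nu)H_j+2\vp_1$. Since $H_0=\LL W_a$, we get $H_T\le\eta^2\LL W_a+4\vp_1$. Finally, $\phi_T(r)=W_a\phi_T(r)$. So the left side of \eqref{eq:walk} equals
\[
\av_r\LL\big(W_a\phi_T(r)\big)\le\frac\eta2\,\|W_a\|^2+\frac{H_T}{2\eta}\le\eta\,\LL W_a+\vp_2.
\]

\smallskip
\emph{Step 6: induction along the circuit.} Put $e_t:=\av_w\LL(1-J_{t,w})$. The inequality $W_a\le W_aJ_{t,w}+1-J_{t,w}$ and \eqref{eq:walk} give, for $1\le a\le t$,
\begin{equation}\label{eq:W}
\LL W_a\le\frac{e_t+\vp_2}{1-\eta},\qquad\text{and hence}\qquad
\av_w\LL(W_aJ_{t,w})\le\frac{\eta e_t+\vp_2}{1-\eta}.
\end{equation}
Note that $(T+1)\vp\le\vp_2$. By \eqref{T2} and \eqref{eq:rule}, $e_0\le\vp_2$, and $e_t\le e_{t-1}+\LL W_t+\vp_2$ for $1\le t\le n$.

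Now let $t>n$. If the gate test for $t$ and the tests \eqref{T2} for $t$ and all $r\in w$ are passed, then
\[
1-J_{t,w}\le1-J_{t-1,w}+(W_{t'}+W_{t''})J_{t-1,w}.
\]
Five blocks are involved here. So \eqref{eq:rule} and \eqref{eq:W} yield
\[
e_t\le\kappa e_{t-1}+4\vp_2,\qquad\kappa:=\frac{1+\eta}{1-\eta}.
\]
Since $\sigma$ is rejected, the test $Z_s=1$ gives $\LL1\le\LL W_s+\vp\le\kappa(e_s+2\vp_2)$. Combining these estimates,
\[
\LL1\le\kappa^s\Big(\sum_{i\le n}\LL W_i+4s\vp_2\Big).
\]
Here $\kappa^s\le(1+3\eta)^s\le e^{3/8}<2$, and $8s\vp_2\le384s^2\nu\vp\le s^3\vp=\theta$. This proves \eqref{eq:goal}, and with it the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sdp}]\

\textbf{(I)$\Rightarrow$(IV)} We use the theorem of Dyer, Frieze, and Kannan \cite{DFK}. It applies to a convex body with a polynomial-time weak membership test and with given inscribed and circumscribed balls. It approximates the volume with relative error $\vp$ in randomized time polynomial in $1/\vp$ and the length of these data.

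Let $B^d$ be the unit ball, so that $\gamma(K)=\vol(K\cap B^d)/\vol B^d$. Let $\mathcal A$ be the linear map in \eqref{eq:K}. Then $K\cap B^d$ is the image of $\{U\succeq0\colon|\mathcal AU|\le1\}$. Membership in this last set is decidable in polynomial time. The set contains a ball of radius $\exp(-L^{O(1)})$ about a small multiple of the identity. Because $\sum_iy_iA_i\succ0$, it lies in a ball of radius $\exp(L^{O(1)})$. Since $\mathcal A$ is onto, $K\cap B^d$ has inscribed and circumscribed balls of the same kind. It has a weak membership test by the equivalence of weak membership and weak optimization \cite[Chapter~4]{GLS}.

Thus the following promise problem is in $\cl{prBPP}$: given $K$, a rational $v>0$, and $j$ in unary, answer ``yes'' if $\gamma(K)\ge(1+1/j)v$ and ``no'' if $\gamma(K)\le v$. Run a deterministic algorithm for it on the integer powers $v$ of $1+1/j$. Only polynomially many powers are needed, since $|\log\gamma(K)|\le L^{O(1)}$. The largest $v$ with answer ``yes'' satisfies $v<\gamma(K)<(1+1/j)^2v$.

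\medskip
\textbf{(IV)$\Rightarrow$(II), (III)} These implications are immediate.

\medskip
\textbf{(II)$\Rightarrow$(IV)} The Cartesian power $K^j$ is a semidefinite cone in $\R^{jd}$, given by block diagonal matrices, and $\gamma(K^j)=\gamma(K)^j$. So $j^{-1}\log B(K^j)$ is within $dj^{-\delta}$ of $\log\gamma(K)$. Take $j$ of order $(3d/\vp)^{1/\delta}$.

\medskip
\textbf{(III)$\Rightarrow$(I)} It suffices to decide, for a given circuit $C$, whether $\rho(C)\le1/3$ or $\rho(C)\ge2/3$, under the promise that one of these holds. Indeed, a randomized algorithm with a fixed input is a circuit in its random bits. By adding unused inputs, we may assume that $n$ exceeds any given absolute constant. All $O$-constants below are absolute.

Apply part (ii) of Lemma~\ref{lem} with $\theta:=n^{-3}$, and put
\[
P':=\{(\xi/n,\,\theta\zeta/N)\colon(\xi,\zeta)\in P\}\subseteq\R^n\times\R^N.
\]
By \eqref{eq:sandwich},
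\begin{equation}\label{eq:close}
\Big|h_{P'}(u,v)-\frac{h_{Q_C}(u)}n\Big|\le\theta\Big(\frac{\|u\|_1}n+\frac{\|v\|_1}N\Big).
\end{equation}
Write $P'=\{x\colon A_0-\sum_{i\ge1}x_iA_i\succeq0\}$, and include the trivial inequality $1\ge0$ as a diagonal block. The set $P'$ is bounded, and we know a strictly feasible point $x^*$. By the conic duality theorem \cite[Section~2.4]{BN}, for every $g\in\R^{n+N}$,
\[
h_{P'}(g)=\min\{\tr A_0U\colon U\succeq0,\ \tr A_iU=g_i\text{ for all }i\ge1\},
\]
and the minimum is attained. The trivial block allows $\tr A_0U$ to be increased freely. Hence
\begin{equation}\label{eq:epi}
K_C:=\{(\tr A_iU)_{i\ge0}\colon U\succeq0\}=\{(g_0,g)\colon g_0\ge h_{P'}(g)\}.
\end{equation}
This cone has nonempty interior, so the $A_i$ are linearly independent. Thus $K_C$ is a semidefinite cone, with $y=(1,-x^*)$.

By \eqref{eq:epi}, $\gamma(K_C)=\E\Psi(h_{P'}(G))$. The function $\Psi$ is Lipschitz, and the signs of the coordinates of a standard normal vector are independent of their moduli. So \eqref{eq:close} and \eqref{eq:h} give
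\[
\gamma(K_C)=c_n+c'_n\,\rho(C)+O(\theta),
\]
where, with $G$ now in $\R^n$,
\[
c_n:=\E\Psi\Big(\frac{\|G\|_1}n\Big),\qquad
c'_n:=\E\Psi\Big(\frac{\|G\|_1-\min_i|G_i|}n\Big)-c_n.
\]
By Markov's inequality and the union bound,
\begin{equation}\label{eq:event}
\PP\big(\|G\|_1\le4n,\ \min_i|G_i|\ge1/(4n)\big)\ge1/2.
\end{equation}
Hence $c'_n\ge\varphi(4)/(8n^2)$. If $\bar C$ is $C$ with its output negated, then
\[
\gamma(K_C)-\gamma(K_{\bar C})=c'_n\big(2\rho(C)-1\big)+O(n^{-3}).
\]
Therefore approximations of these two probabilities with absolute error $n^{-3}$ decide between the two cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lp}]\

\textbf{(I)} Repeat the preceding proof with part (iii) of Lemma~\ref{lem} in place of part (ii). The matrices in \eqref{eq:epi} are then diagonal. Cartesian powers preserve this property, and a composition of quasi-polynomial time bounds is quasi-polynomial.

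\medskip
The inclusion $\cl{prBPP}\subseteq\cl{prQP}$ implies (II)--(IV) by the same search over thresholds. For this we need the three quantities to have randomized polynomial-time approximations with relative error $\vp$; their logarithms are $L^{O(1)}$ in modulus. For the volume, use \cite{DFK} and linear programming. For the width, use sample means of $h_P(G)+h_P(-G)$. This variable lies between $0$ and $|G|\operatorname{diam}P$, and its mean is at least $\sqrt{2/\pi}\operatorname{diam}P$. Sample means also work for $\bar\chi^2_\Sigma$. It is the value of a convex quadratic program, lies between $0$ and $|G|^2$, and has mean at least $1/2$.

It remains to show that each of (II)--(IV) lets us approximate $\rho(C)$.

\medskip
\textbf{(II)} As before, Cartesian powers turn the assumed algorithm into a quasi-polynomial scheme. Part (iii) of Lemma~\ref{lem} with $\theta=0$ gives a description
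\[
Q_C=\{\xi\colon A\xi+A'\zeta\le c\text{ for some }\zeta\}.
\]
By linear programming duality, the polar $Q_C^\circ:=\{u\colon h_{Q_C}(u)\le1\}$ is the set of those $u$ for which
\[
A^\top\alpha=u,\qquad(A')^\top\alpha=0,\qquad c\cdot\alpha\le1
\]
for some $\alpha\ge0$. So $Q_C^\circ$ has the required form. By \eqref{eq:h}, the integral of $\exp(-h_{Q_C})$ over an accepted orthant is $1$. Over a rejected orthant it is $n/(n-1)$, since the minimum of $n$ independent standard exponential variables is exponential with rate $n$. Consequently,
\[
\vol Q_C^\circ=\frac1{n!}\int_{\R^n}e^{-h_{Q_C}(u)}\,du=\frac{2^n}{n!}\Big(1+\frac{\rho(C)}{n-1}\Big).
\]
A relative error $n^{-2}$ thus determines $\rho(C)$ up to $O(1/n)$.

\medskip
\textbf{(III)} Let $P'$ be the polytope obtained as above from part (iii) of Lemma~\ref{lem}, with $\theta=n^{-3}$. By \eqref{eq:close} and \eqref{eq:h}, its width is
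\begin{equation}\label{eq:width}
\E h_{P'}(G)=\sqrt{2/\pi}-\frac{\rho(C)}n\,\E\min_{i\le n}|G_i|+O(\theta).
\end{equation}
By \eqref{eq:event}, the coefficient of $\rho(C)$ is at least $1/(8n^2)$ in modulus. So it suffices to compare the widths for $C$ and $\bar C$, each computed up to $O(\theta)$.

\medskip
\textbf{(IV)} Keep $P'$ and $\theta$ as in (III). Let $K\subseteq\R^d$ be the cone \eqref{eq:epi} formed from $\theta P'$ in place of $P'$. Its polar cone $K^\circ$ is generated by $\{-1\}\times\theta P'$. Let $\pi_K$ denote the metric projection onto $K$. Then $|\pi_Kg|$ is the maximum of $(x\cdot g)_+$ over unit vectors $x\in K$, and $|\pi_Kg|^2+|\pi_{K^\circ}g|^2=|g|^2$. Since $|x|=O(1)$ on $P'$,
\[
|\pi_{K^\circ}(g_0,g)|^2=\max_{x\in P'}\frac{(\theta x\cdot g-g_0)_+^2}{1+\theta^2|x|^2}
=\big(\theta h_{P'}(g)-g_0\big)_+^2\,\big(1+O(\theta^2)\big).
\]
For a standard normal $G_0$ and all real $t$, one has $\E(t-G_0)_+^2=\frac12+\sqrt{2/\pi}\,t+O(t^2)$. Also $\E h_{P'}(G)^2=O(1)$, by \eqref{eq:close}. Hence
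\begin{equation}\label{eq:dim}
\E|\pi_KG|^2=d-\tfrac12-\sqrt{2/\pi}\;\theta\,\E h_{P'}(G)+O(\theta^2).
\end{equation}

Let $V$ be the $d\times m$ matrix whose columns are the generators $v_j$ of $K$. For $\alpha\ge0$ we have $|\alpha|\le\mu|V\alpha|$, where $\mu:=\|y\|_1/\min_j(y\cdot v_j)$. Put
\[
\lambda:=\frac{\theta^2}{d+m},\qquad\tau:=\frac\lambda\mu,\qquad\Sigma:=V^\top V+\tau^2I.
\]
Let $G\in\R^d$ and $G'\in\R^m$ be independent and standard normal. Then $V^\top G+\tau G'$ has covariance $\Sigma$, so $\bar\chi^2_\Sigma$ is distributed as the square of
\[
\max_{\alpha\ge0,\ |V\alpha|=1}\frac{(V\alpha\cdot G+\tau\alpha\cdot G')_+}{\sqrt{1+\tau^2|\alpha|^2}}.
\]
Here $\tau|\alpha|\le\lambda$, so this maximum differs from $|\pi_KG|$ by at most $\lambda(|G|+|G'|)$. Both quantities are at most $|G|+|G'|$. Therefore
\[
\big|\E\bar\chi^2_\Sigma-\E|\pi_KG|^2\big|\le4\lambda(d+m)=4\theta^2.
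\]
Since $\E\bar\chi^2_\Sigma\le m$, a relative error $\theta^2/m$ determines the left side of \eqref{eq:dim} up to $O(\theta^2)$. It thus determines the width \eqref{eq:width} up to $O(\theta)$, and we conclude as in (III).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Each statement implies that $\cl{prBPP}\subseteq\cl{prQP}$. Then the Merlin--Arthur class $\cl{MA}$ lies in nondeterministic quasi-polynomial time, and so $\cl{MA}\ne\cl{NEXP}$ by the nondeterministic time hierarchy theorem. By \cite{IKW}, however, $\cl{NEXP}\subseteq\cl{P/poly}$ would imply $\cl{NEXP}=\cl{MA}$. Under the hypothesis in the second assertion, the pseudorandom generator of \cite{IW} gives $\cl{prBPP}=\cl{prP}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{pinelis} I.~Pinelis, Exact bounds on the inverse Mills ratio and its derivatives, arXiv:1512.00120 (2015).

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver, Geometric algorithms and combinatorial optimization, Springer, Berlin, 1988.

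\bibitem{kudo} A.~Kud\^o, A multivariate analogue of the one-sided test, Biometrika 50 (1963) 403--418.

\bibitem{savage} I.~R. Savage, Mills' ratio for multivariate normal distributions, J. Res. Nat. Bur. Standards Sect.~B 66 (1962) 93--96.

\bibitem{DFK} M.~Dyer, A.~Frieze, R.~Kannan, A random polynomial-time algorithm for approximating the volume of convex bodies, J. ACM 38 (1991) 1--17.

\bibitem{barvinok} A.~Barvinok, Computing Gaussian and exponential integrals in $\R^n$, arXiv:2606.23556 (2026).

\bibitem{BR} A.~Barvinok, M.~Rudelson, A quick estimate for the volume of a polyhedron, arXiv:2112.06322 (2021).

\bibitem{HKM} P.~Harsha, A.~Klivans, R.~Meka, An invariance principle for polytopes, arXiv:0912.4884 (2009).

\bibitem{meka} R.~Meka, A polynomial time approximation scheme for computing the supremum of Gaussian processes, Ann. Appl. Probab. 25 (2015) 465--476.

\bibitem{BF} I.~B\'ar\'any, Z.~F\"uredi, Computing the volume is difficult, Discrete Comput. Geom. 2 (1987) 319--326.

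\bibitem{DF} M.~Dyer, A.~Frieze, On the complexity of computing the volume of a polyhedron, SIAM J. Comput. 17 (1988) 967--974.

\bibitem{GR} N.~Goyal, L.~Rademacher, Learning convex bodies is hard, in: Proc. COLT, 2009.

\bibitem{hrubes} P.~Hrube\v s, On $\epsilon$-sensitive monotone computations, Comput. Complexity 29 (2020).

\bibitem{FHW} S.~Fiorini, T.~Huynh, S.~Weltge, Strengthening convex relaxations of 0/1-sets using Boolean formulas, Math. Program. 190 (2021) 467--482.

\bibitem{FL} L.~Fortnow, C.~Lund, Interactive proof systems and alternating time-space complexity, Theoret. Comput. Sci. 113 (1993) 55--73.

\bibitem{KRR} Y.~T. Kalai, R.~Raz, R.~D. Rothblum, How to delegate computations: the power of no-signaling proofs, in: Proc. STOC, 2014.

\bibitem{KRRegev} Y.~T. Kalai, R.~Raz, O.~Regev, On the space complexity of linear programming with preprocessing, in: Proc. ITCS, 2016.

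\bibitem{SA} H.~D. Sherali, W.~P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (1990) 411--430.

\bibitem{lasserre} J.~B. Lasserre, Global optimization with polynomials and the problem of moments, SIAM J. Optim. 11 (2001) 796--817.

\bibitem{AKS} M.~Ajtai, J.~Koml\'os, E.~Szemer\'edi, Deterministic simulation in LOGSPACE, in: Proc. STOC, 1987.

\bibitem{IKW} R.~Impagliazzo, V.~Kabanets, A.~Wigderson, In search of an easy witness: exponential time vs. probabilistic polynomial time, J. Comput. System Sci. 65 (2002) 672--694.

\bibitem{IW} R.~Impagliazzo, A.~Wigderson, P${}={}$BPP if E requires exponential circuits: derandomizing the XOR lemma, in: Proc. STOC, 1997.

\bibitem{HLW} S.~Hoory, N.~Linial, A.~Wigderson, Expander graphs and their applications, Bull. Amer. Math. Soc. 43 (2006) 439--561.

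\bibitem{BN} A.~Ben-Tal, A.~Nemirovski, Lectures on modern convex optimization, SIAM, Philadelphia, 2001.

\end{thebibliography}

\end{document}
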